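# On the Error Bound for Nearest-Neighbor Output Codes: A Short Proof with Application to Hamming Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

An error-correcting output code (ECOC) assigns a codeword to each class, and a nearest-neighbor decoder selects the codeword closest to the scores of several binary classifiers. Klautau, Jevtić and Orlitsky bounded the resulting error rate in terms of the average distance to the correct codeword. We prove their theorem, for every distance measure and tie-breaking rule, by averaging one inequality. The argument condenses theirs, which was already short. It also gives their bound for Hamming decoding without auxiliary lemmas. For α vs. β matrices, a double count replaces their matrix construction and corrects one formula.

**Keywords:** Error-correcting output codes, nearest-neighbor decoding, multiclass error bounds

## 1. Introduction

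Problems with many classes are often solved by training binary classifiers and decoding their outputs (Dietterich and Bakiri, 1995). One would then like accurate binary classifiers to guarantee an accurate multiclass classifier.

Guruswami and Sahai (1999) gave such a guarantee for Hamming decoding, and Allwein et al. (2000) treated loss-based distances and matrices with zero entries. Klautau et al. (2003, Theorem 2) sharpened these results and allowed arbitrary distances. All three rely on the fact that an error forces the scores to be far from the correct codeword. Later, Fakcharoenphol and Kijsirikul (2005) gave elementary analyses of several particular decoders, including Hamming decoding. We know their work only through its abstract. For arbitrary distances, the simplest earlier proof we know is that of Klautau et al.

We use the same fact, expressed through a single object: the set consisting of the correct class and the predicted class. The size of this set records whether an error occurred, and hence selects the appropriate lower bound on the distance. For the general theorem the gain is modest, being a shorter argument and not a new principle. The gain is larger for the specialized bounds, whose derivation takes up most of the original analysis. No earlier result is assumed in our proofs.

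Section 2 fixes the notation. Section 3 proves the general theorem and then its specializations, and Section 4 concludes.

## 2. Background on Output Codes

Let $(\mathbf{x}_1,y_1),\ldots,(\mathbf{x}_N,y_N)$ be *examples* with labels in $\{1,\ldots,K\}$, where $K\ge2$. An *ECOC matrix* $\mathbf{M}\in\{-1,0,1\}^{K\times B}$ has one row $\mathbf{M}(k,\cdot)$ for each class and one column for each binary classifier. On an instance $\mathbf{x}$, the classifiers return a *score* vector $f(\mathbf{x})$ in a set $S\subseteq\mathbb{R}^B$. The usual choices are $S=\mathbb{R}^B$ and, for hard decisions, $S=\{-1,1\}^B$.

A *distance* is any function $d:S\times\{-1,0,1\}^B\to\mathbb{R}$. It may be negative and need not satisfy any metric axiom. A *nearest-neighbor* decoder returns a class

$$F(\mathbf{x})\in\arg\min_k d(f(\mathbf{x}),\mathbf{M}(k,\cdot)),$$

with ties broken arbitrarily.

For an example $(\mathbf{x},y)$, write

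$$e\stackrel{\text{def}}{=}I(F(\mathbf{x})\ne y)\qquad\text{and}\qquad\delta\stackrel{\text{def}}{=}d(f(\mathbf{x}),\mathbf{M}(y,\cdot)),$$

where $I$ is the indicator function. The averages of $e$ and $\delta$ over the $N$ examples are the *error rate* $\overline{\varepsilon}_K$ and the *average distance* $\overline{D}$.

## 3. Bounds on the Multiclass Error

We treat an arbitrary distance first, then the Hamming distance, and finally the Hamming distance with α vs. β matrices.

### 3.1 The Bound for an Arbitrary Distance

For $\mathbf{f}\in S$ and $j=1,2$, let $d_j(\mathbf{f})$ be the $j$-th smallest of the $K$ numbers $d(\mathbf{f},\mathbf{M}(k,\cdot))$, counted with multiplicity. The constants in the theorem are

$$d_j\stackrel{\text{def}}{=}\inf_{\mathbf{f}\in S}d_j(\mathbf{f}).$$

The statement presupposes $-\infty<d_1<d_2$, without which its right side is undefined.

**Theorem 1** (Klautau et al., 2003, Theorem 2) Every ECOC with a nearest-neighbor decoder satisfies

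$$\overline{\varepsilon}_K\le\frac{\overline{D}-d_1}{d_2-d_1}.$$

**Proof** For each example, the set $\{y,F(\mathbf{x})\}$ consists of $1+e$ classes, whose rows are at distance at most $\delta$ from $f(\mathbf{x})$ because $F(\mathbf{x})$ is nearest. Hence

$$\delta\ \ge\ d_{1+e}\ =\ d_1+e\,(d_2-d_1), \tag{1}$$

and averaging gives $\overline{D}\ge d_1+\overline{\varepsilon}_K(d_2-d_1)$. □

The original proof divides the sample into correctly and wrongly classified examples, bounds a sum over each part, and recombines the sums. Equation (1) covers both kinds of example at once. The passage to the average is the one familiar from Markov's inequality.

Little room remains for further shortening. Equation (1) is the theorem for $N=1$, so every proof must establish it, and the only other step above is to take an average.

### 3.2 The Bound for Hamming Decoding

Now let $S=\{-1,1\}^B$. For an output $\mathbf{h}=f(\mathbf{x})$, let $m_k$ count the columns $b$ with $\mathbf{M}(k,b)=-h_b$, and let $z_k$ count the zeros in row $k$. The *Hamming distance* is

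$$d_H(\mathbf{h},\mathbf{M}(k,\cdot))\stackrel{\text{def}}{=}\frac12\sum_{b=1}^B\bigl(1-h_b\mathbf{M}(k,b)\bigr)=\frac{z_k}{2}+m_k. \tag{2}$$

A column *separates* two rows if it has $+1$ in one and $-1$ in the other. Let $\rho_1$ be the least number of columns separating the rows of two different classes, and assume $\rho_1\ge1$. Let $B_0^{min}=\min_k z_k$.

An example with label $y$ takes part in $B-z_y$ binary problems and is misclassified in $m_y$ of them. Let $\overline{B_1}$ be the average of $B-z_y$ over the examples. The *binary error rate* $\overline{\varepsilon}_b$ is the average of $m_y$ divided by $\overline{B_1}$.

**Theorem 2** (Klautau et al., 2003, Lemma 4) Every ECOC with a Hamming decoder satisfies

$$\overline{\varepsilon}_K\le\frac{\frac12\,(B-B_0^{min}-\overline{B_1})+\overline{B_1}\,\overline{\varepsilon}_b}{\lceil\rho_1/2\rceil}.$$

**Proof** At least $e\rho_1$ columns separate rows $y$ and $F(\mathbf{x})$, and in each of them $\mathbf{h}$ disagrees with one of these rows. So some $k\in\{y,F(\mathbf{x})\}$ has $m_k\ge e\lceil\rho_1/2\rceil$. Row $k$ is at distance at most $\delta$ from $\mathbf{h}$, and Equation (2) gives

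$$\frac{z_y}{2}+m_y\ =\ \delta\ \ge\ \frac{B_0^{min}}{2}+e\,\lceil\rho_1/2\rceil. \tag{3}$$

The left side averages to $\frac12(B-\overline{B_1})+\overline{B_1}\,\overline{\varepsilon}_b$, and $e$ averages to $\overline{\varepsilon}_K$. □

Klautau et al. reach this bound by computing $d_1$, bounding $d_2$ in their Lemma 3 through a division of the columns into four types, and substituting into the general theorem. None of these steps is needed here.

Their Lemma 3, which states that $d_2\ge d_1+\lceil\rho_1/2\rceil$, can also be read off. Equation (2) gives $d_1=B_0^{min}/2$. Given any $\mathbf{h}$, take $y$ to be the nearest class other than the decoded one. Then $e=1$ and $\delta=d_2(\mathbf{h})$ in Equation (3).

Note that we round the integer $m_k$. The original proof rounds $d_2(\mathbf{h})-d_1$, a step that needs further justification because this difference may be a half-integer. For example, the matrix with rows $(+1,+1,+1)$ and $(-1,-1,0)$ has $d_1=0$ and $d_2=3/2$.

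### 3.3 The Bound for α vs. β Matrices

Let $\alpha,\beta\ge1$ and $\alpha+\beta\le K$. The *α vs. β matrix* has one column for each unordered pair of disjoint sets of classes of sizes $\alpha$ and $\beta$. The column is $+1$ on one set, $-1$ on the other, and zero elsewhere. Thus $B=\binom{K}{\alpha}\binom{K-\alpha}{\beta}$, halved if $\alpha=\beta$.

Permuting the classes permutes these pairs of sets. Therefore all rows have the same number $B_1$ of non-zero entries, and any two rows are separated by exactly $\rho_1$ columns.

**Corollary 3** The α vs. β matrix has

$$B_1=\frac{(\alpha+\beta)B}{K}\qquad\text{and}\qquad\rho_1=\frac{2\alpha\beta B}{K(K-1)}, \tag{4}$$

and with Hamming decoding

$$\overline{\varepsilon}_K\ \le\ \frac{B_1}{\lceil\rho_1/2\rceil}\,\overline{\varepsilon}_b\ \le\ (K-1)\Bigl(\frac1\alpha+\frac1\beta\Bigr)\overline{\varepsilon}_b. \tag{5}$$

**Proof** Each column has $\alpha+\beta$ non-zero entries and separates $\alpha\beta$ pairs of rows. Hence $KB_1=(\alpha+\beta)B$ and $\binom K2\rho_1=\alpha\beta B$, which is Equation (4). The first inequality is Theorem 2 with $\overline{B_1}=B_1$ and $B_0^{min}=B-B_1$. The second follows from $\lceil\rho_1/2\rceil\ge\rho_1/2$ and Equation (4). □

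The first inequality in (5) is Equation (4) of Klautau et al., and their three special cases follow:

- The one-vs-rest matrix has $B_1=K$ and $\rho_1=2$, so $\overline{\varepsilon}_K\le K\overline{\varepsilon}_b$, a bound due to Guruswami and Sahai (1999).
- The all-pairs matrix has $B_1=K-1$ and $\rho_1=1$, so $\overline{\varepsilon}_K\le(K-1)\overline{\varepsilon}_b$.
- For $\alpha=\beta=K/2$, the right side of (5) is $4(K-1)\overline{\varepsilon}_b/K$.

Counting separated pairs column by column is the method of Plotkin (1960). For $\alpha+\beta=K$, the resulting ratio $\rho_1/B$ appears in Hirasawa et al. (2026, Equation 13).

Klautau et al. instead build $\mathbf{M}$ from a base matrix with $B^*$ columns and an expansion matrix. They give the minimum distance of the base matrix as $B^*-\binom{\alpha+\beta-2}{\beta-2}$ for $\beta\ge\alpha$, and this can be too large. For $K=5$, $\alpha=2$ and $\beta=3$, it yields $\rho_1=7$, whereas Equation (4) gives $\rho_1=6$. The three special cases above are unaffected.

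## 4. Conclusions

The bound of Klautau et al. is the average of the inequality $\delta\ge d_{1+e}$, which holds because the correct and predicted classes supply $1+e$ rows within distance $\delta$ of the scores. This is a small simplification of an already elementary proof. Applying the pigeonhole principle to the same rows gives the Hamming bound directly, and a double count specializes it to every α vs. β matrix, so the auxiliary lemma and both auxiliary matrices can be dispensed with.
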